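# Local Push Kernels That Stay Positive Semidefinite at Every Tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

Local push approximates a graph kernel $M$ one sparse column at a time. The FastONL algorithm of Zhou, Sun and Babanezhad (2023) uses the matrix $M_\epsilon$ of these columns as a kernel. We ask when it is one. For the usual FIFO push, with teleportation $\alpha$ on a graph with $m$ edges, the worst-case threshold is $\epsilon=\Theta(\sqrt\alpha/m)$, a tolerance too small to guarantee locality. We prove that the obstruction disappears if each node pushes only the part of its residual above the threshold. The symmetric part of $M_\epsilon$ is then positive semidefinite on every weighted graph, at every tolerance, after any number of rounds. In particular, this holds for the matrix of $\ell_1$-regularized PageRank vectors. Moreover, the relative spectral error of $M_\epsilon$ is bounded by the mass that its rows and columns lose, with no condition number. On bounded-degree graphs, the error is $O(\epsilon^{1-\theta}\log(1/\epsilon))$ regardless of graph size, for an explicit and optimal $\theta<1$. These results give an online labeling algorithm that needs no precomputed columns.

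## 1 Introduction

In online node labeling, a learner visits the nodes of a known graph and predicts each label before seeing it. The relaxation method of Rakhlin and Sridharan (2017) has regret $O(\sqrt{\operatorname{tr}M})$, where $M$ is the inverse of a regularized Laplacian. To avoid the inversion, Zhou et al. (2023) replace each column of $M$ by the output of a local push method, FIFOPush, run with tolerance $\epsilon$.

Their regret analysis needs the assembled matrix $M_\epsilon$ to have a positive semidefinite symmetric part. Guarantees for single columns do not provide this. Each column is truncated in a different place, and $M$ is badly conditioned when $\alpha$ is small. Zhou et al. use a perturbation argument that calls for $\epsilon$ of order $n^{-3/2}$, and they report that order $n^{-1}$ works in practice. At either tolerance, one column may touch the whole graph. This raises the question: *can columns that are computed separately, each on a small part of the graph, fit together into a valid kernel?*

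The answer depends on one line of the algorithm. FIFOPush empties the residual of an active node. Consider instead the known rule that leaves the threshold amount behind, which we call ExcessPush. Its output is a convex function of the source vector. We show that this convexity gives the *rows* of the assembled matrix nonnegative residuals, although only columns were computed. The two sign conditions together force a spectral bound.

**Contributions.**

- For ExcessPush, we prove $\|M^{-1/2}(M-M_\epsilon)M^{-1/2}\|_2\le\sqrt{\delta_{\rm col}\delta_{\rm row}}\le1$, where $\delta_{\rm col}$ and $\delta_{\rm row}$ are the largest fractions of mass lost by a column and a row (Theorem 4.1). Positive semidefiniteness follows at every tolerance.
- We show that kernel columns on every bounded-degree graph obey a power-law bound, and that the regular tree has the worst exponent. This determines the worst-case spectral error up to a logarithm (Theorem 4.5).
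- For FIFOPush, we show that the error can be larger by a factor of order $1/\sqrt\alpha$, and we find the worst-case threshold for positive semidefiniteness up to a constant (Theorem 4.6).
- We obtain regret $O(\sqrt{\operatorname{tr}M})$ whenever every column keeps a constant fraction of its mass (Theorem 5.1).

The paper is theoretical. The proofs are collected in the appendix.

## 2 Related Work

**Online node labeling.** Laplacian kernels for this problem go back to Herbster et al. (2005). Our benchmark is the trace bound of Rakhlin and Sridharan (2017). The matrix $M_\epsilon$ and its role in the regret analysis come from Zhou et al. (2023), and Huang et al. (2025) add graph subsampling to that approach. We use the projection device of Cutkosky and Orabona (2018) in place of the surrogate loss in these papers.

**Local push and $\ell_1$-regularized PageRank.** The push method is due to Andersen et al. (2006). Wu et al. (2021) and Zhou et al. (2024) analyze its FIFO form. Pushing only the excess is the divisible sandpile of Levine and Peres (2009). Gleich and Mahoney (2014) and Fountoulakis et al. (2019) connect this rule to $\ell_1$ regularization, and the latter prove its locality. Recent algorithms improve the dependence on $\alpha$ (Wei and Yang, 2026; Li et al., 2026; Zhou, 2026). Bahmani et al. (2010) observe power laws in personalized PageRank, and Nassar et al. (2015) prove localization bounds under degree assumptions. These results control individual columns, whereas we study the quadratic form that the columns define together.

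**Sparse positive definite kernels.** Compactly supported positive definite functions on Euclidean space are classical (Askey, 1973; Wendland, 1995). For general matrices, even soft thresholding can destroy definiteness (Guillot and Rajaratnam, 2015). Sparse approximate inverses are commonly made definite by computing a factor (Kolotilina and Yeremin, 1993).

The closest result we know is by Dellacherie et al. (2009). They apply a strictly increasing convex function entrywise to an exact potential matrix. Multiplying by the inverse of that matrix and inspecting signs, they show that the determinant stays positive. Our Lemma A.2 uses the same idea. Their construction starts from exact entries and inherits their symmetry. Ours starts from local iterates and is not symmetric. The main new step is the row inequality in Lemma A.1.

## 3 Preliminaries

**Notations.** Let $\mathcal G=(\mathcal V,\mathcal E,W)$ be an undirected weighted graph with $n$ nodes, $m$ edges and no isolated node. Let $D$ be its weighted degree matrix and $\mathcal L=D-W$. Write $d_v$ for the number of neighbors of $v$, $\operatorname{vol}(\mathcal S)=\sum_{v\in\mathcal S}d_v$, and $\bar\alpha=1-\alpha$. The symbol $\le$ compares entrywise, and $\preceq$ is the semidefinite order.

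**Kernels.** We consider symmetric positive definite matrices
$$A=\operatorname{diag}(a)-B,\qquad B\ge0,\qquad \mu:=A\mathbf 1\ge0, \tag{1}$$
with $B$ supported on the edges. The inverse $G=A^{-1}$ is entrywise nonnegative, and $G\mu=\mathbf 1$. A kernel is a matrix $M=CGC$ with $C$ positive diagonal. This covers kernels 1–5 in Table 1 of Zhou et al. (2023). With smoothness budget $\lambda$, the first two are as follows.

| Kernel | $\alpha$ | $A$ | $C$ |
|---|---|---|---|
| Unnormalized | $\lambda/n$ | $\alpha I+\mathcal L$ | $\sqrt{2\lambda}\,I$ |
| Normalized | $\lambda/(n+\lambda)$ | $D-\bar\alpha W$ | $\sqrt{2n\alpha}\,D^{1/2}$ |

The *PageRank case* means the normalized kernel on an unweighted graph. There $\mu=\alpha d$, and $X=\alpha DG$ is the personalized PageRank matrix.

**Pushed kernels.** A push method with source $s$ keeps a vector $u\ge0$, initially zero, and its residual $r=e_s-Au$. Pushing an amount $h$ at $v$ adds $h/a_v$ to $u_v$.

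FIFOPush starts with $s$ in a queue. It repeatedly pops a node $v$. If $r_v\ge\epsilon d_v$, it pushes all of $r_v$ and appends the neighbors of $v$ that are not already queued. It ends with $0\le r_v<\epsilon d_v$ for all $v$. For the unnormalized kernel, this differs from the convention of Zhou et al. by a rescaling of $\epsilon$.

Let $u^s$ and $r^s$ be the outputs of a push method with source $s$. Define
$$U=[u^1,\dots,u^n],\qquad R=[r^1,\dots,r^n]=I-AU,$$
$$M_\epsilon=CUC,\qquad K_\epsilon=\tfrac12(M_\epsilon+M_\epsilon^\top).$$
The relative spectral error is
$$\operatorname{err}:=\|M^{-1/2}(M-M_\epsilon)M^{-1/2}\|_2=\|A^{1/2}(G-U)A^{1/2}\|_2 .$$
It satisfies
$$(1-\operatorname{err})M\preceq K_\epsilon\preceq(1+\operatorname{err})M. \tag{2}$$
Weighted by $\mu$, every row and column of $G$ has mass one. The largest masses lost are
$$\delta_{\rm col}=\max_s\sum_v\mu_v(G-U)_{vs}=\max_s\|r^s\|_1,\qquad \delta_{\rm row}=\max_v\sum_s(G-U)_{vs}\,\mu_s .$$
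The average loss is $\bar\delta=\sum_s\mu_s\|r^s\|_1/\sum_s\mu_s$.

**Problem formulation.** Nodes $v_1,\dots,v_n$ and labels $y_t\in\{e_1,\dots,e_k\}$ arrive in an arbitrary fixed order. Let $\mathcal F$ be the set of $k\times n$ matrices with one-hot columns and $\operatorname{tr}(FM^{-1}F^\top)\le1$. It contains the comparator class $\mathcal F_{\lambda,\beta}$ of Zhou et al. The regret against $F\in\mathcal F$ is
$$\operatorname{Reg}(F)=\sum_t\Pr[\hat y_t\ne y_t]-\sum_t\mathbf 1[F_{:,v_t}\ne y_t].$$

## 4 Local approximation by valid kernels

### 4.1 Positive semidefiniteness at every tolerance

> **Algorithm 1** ExcessPush$(A,\epsilon,s,T)$
>
> 1. Set $u=0$ and $r=e_s$.
> 2. Repeat $T$ times: simultaneously, every node $v$ with $r_v>\epsilon d_v$ pushes $r_v-\epsilon d_v$.
> 3. Return $u,r$.

As $T\to\infty$, the output increases to the solution of the $\ell_1$-regularized problem
$$\min_u\ \tfrac12u^\top Au-u_s+\epsilon\sum_vd_v|u_v|. \tag{3}$$

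**Theorem 4.1 (Lost mass controls spectral error).** *Let $A$ satisfy (1), let $\epsilon\ge0$, and let $T\in\{0,1,\dots,\infty\}$. Compute every column by ExcessPush$(A,\epsilon,s,T)$. Then*
$$\bar\delta\ \le\ \operatorname{err}\ \le\ \sqrt{\delta_{\rm col}\,\delta_{\rm row}}\ \le\ 1 .$$
*In particular, $0\preceq K_\epsilon\preceq2M$.*

**Remark 4.2.** The lower bound holds for every push method. In the PageRank case on a vertex-transitive graph, all rows and columns lose the same mass, so $\operatorname{err}=\|r^s\|_1$ exactly. The proof also allows arbitrary nonnegative node thresholds, damped pushes and sequential sweeps, provided that all sources use the same schedule.

Teleportation is not needed. Without it, the theorem gives a compactly supported kernel on any infinite graph.

**Corollary 4.3 (Sandpile kernels).** *Let $\mathcal G$ be infinite, connected and locally finite. Take $A=\mathcal L$, $\epsilon>0$ and $T=\infty$. Then each $u^s$ has support of volume at most $1/\epsilon$, and the kernel $(s,v)\mapsto u^s_v+u^v_s$ is positive semidefinite.*

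On $\mathbb Z$, with $\epsilon=1/(4j+2)$ for a positive integer $j$, one gets $u^s_v=\epsilon\,(j-|s-v|)_+\,(j+1-|s-v|)$. This is a discrete form of Askey's truncated square.

### 4.2 Local cost and the power law

**Theorem 4.4 (Cost and accuracy).** *In the PageRank case, let $0<\epsilon<1$ and $T=\lceil\alpha^{-1}\ln(1/\epsilon)\rceil$. The support $\mathcal S$ of each column has $\operatorname{vol}(\mathcal S)\le1/\epsilon$, and the column is computed in $O(1+\operatorname{vol}(\mathcal S)\,T)$ operations. Moreover,*
$$\operatorname{err}\le\Lambda(\epsilon):=\max_s\sum_v\min\{X_{vs},\,2\epsilon d_v\}\le2\epsilon\operatorname{vol}(\mathcal V).$$

The cost bound is essentially that of Fountoulakis et al. (2019). The new conclusion is spectral. Suppose every column of $X$ has $1-\delta$ of its mass on some set of volume $V$. Then $\epsilon=\delta/(2V)$ gives
$$(1-2\delta)M\preceq K_\epsilon\preceq(1+2\delta)M,$$
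whatever $n$ and $\alpha$ are.

Zhou et al. motivate local approximation by the power laws they observe in kernel columns. For bounded degrees, a power-law upper bound always holds. For $\Delta\ge3$, let $\zeta$ be the smaller root of the equation below, and define $\theta$ from it:
$$\bar\alpha\big((\Delta-1)\zeta^2+1\big)=\Delta\zeta,\qquad \theta=\frac{\ln(\Delta-1)}{\ln(1/\zeta)}\in(0,1). \tag{4}$$

**Theorem 4.5 (Sharp power law).** *Consider the PageRank case with maximum degree at most $\Delta$. For every source $s$ and every $p\in(\theta,1]$,*
$$\sum_vd_v\Big(\frac{X_{vs}}{d_v}\Big)^p\le\frac{1-\theta}{p-\theta}\Big(\frac\Delta\alpha\Big)^{1-p}. \tag{5}$$
*Hence the $j$-th largest entry of a column is $O(j^{-1/p})$. As $\epsilon\to0$, the matrix of Theorem 4.4 satisfies*
$$\operatorname{err}=O_{\alpha,\Delta}\big(\epsilon^{1-\theta}\ln(1/\epsilon)\big).$$
*Conversely, for each small $\epsilon$, every $\Delta$-regular graph of sufficiently large girth has $\operatorname{err}=\Omega_{\alpha,\Delta}(\epsilon^{1-\theta})$.*

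### 4.3 The threshold for FIFOPush

Let $\mathcal P_q$ be a clique on $q+1$ nodes with $q^2$ leaves attached to one of them, the hub. Its average degree is below three.

**Theorem 4.6 (FIFOPush loses a factor $1/\sqrt\alpha$).** *In the PageRank case, compute every column by FIFOPush.*

1. *On every graph, $\operatorname{err}\le\epsilon\operatorname{vol}(\mathcal V)\sqrt{2/\alpha}$.*
2. *Let $\alpha\le1/100$ and $q\ge4/\alpha$. On $\mathcal P_q$ there are a tolerance $\epsilon$ with $\frac3{4\alpha q}\le\epsilon\operatorname{vol}(\mathcal V)\le\frac4{\alpha q}$ and a vector $x\ne0$ such that*
$$x^\top K_\epsilon x\le\Big(1-\frac{\epsilon\operatorname{vol}(\mathcal V)}{30\sqrt\alpha}\Big)x^\top Mx .$$

*Thus $K_\epsilon\succeq0$ whenever $\epsilon\operatorname{vol}(\mathcal V)\le\sqrt{\alpha/2}$. For every $\alpha\le10^{-5}$, there is an instance with $\epsilon\operatorname{vol}(\mathcal V)\le200\sqrt\alpha$ on which $K_\epsilon$ has a negative eigenvalue.*

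The cause is a discontinuity. When the source is a leaf, the clique fills to just below its threshold and never pushes. When the source is the hub, the clique reaches the threshold and sheds about half of its residual. Adjacent sources therefore have very different errors.

**Remark 4.7.** The last instance has $\lambda=\Theta(n^{2/3})$ and $\epsilon=\Theta(n^{-7/6})$, so a tolerance below $0.1/n$ does not ensure definiteness.

Lemma B.3 of Zhou et al. (2023) asserts $K_\epsilon\succeq(1-\|D^{-1/2}RD^{1/2}\|_2)M$. That norm is at most $\epsilon\operatorname{vol}(\mathcal V)$, so part 2 contradicts the lemma when $\alpha<1/900$. The proof of their Theorem 5.3 quotes a version with an additional square root of the condition number. Part 1 is that version, and part 2 shows that the factor is necessary.

## 5 Online node labeling without precomputed columns

The analysis of FastONL uses both a row and a column of $M_\epsilon$ at each step, so Zhou et al. compute all columns beforehand. This can be avoided. The row entries needed at time $t$ belong to the columns of nodes already visited, and they can be accumulated online.

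> **Algorithm 2** Online labeling with ExcessPush, step size $\eta$
>
> Set $N=P=0\in\mathbb R^{k\times n}$. For $t=1,\dots,n$:
>
> 1. Compute $c=(M_\epsilon)_{:,v_t}$ by ExcessPush.
> 2. Set $\psi_t=-\frac\eta2(Nc+P_{:,v_t})$. Let $\pi_t$ be its Euclidean projection onto the probability simplex.
> 3. Predict $\hat y_t\sim\pi_t$ and receive $y_t$.
> 4. Set $\nabla_t=\nu_t-y_t$, where $\nu_t=(\psi_t-\pi_t)/\|\psi_t-\pi_t\|_2$, or $\nu_t=0$ if $\psi_t=\pi_t$.
> 5. Set $N_{:,v_t}=\nabla_t$ and $P\leftarrow P+\nabla_tc^\top$.

**Theorem 5.1 (Regret).** *Let $0<\kappa\le1-\operatorname{err}$ and $\Theta\ge\operatorname{tr}M_\epsilon$. With $\eta=1/(2\sqrt{\kappa\Theta})$, Algorithm 2 has $\operatorname{Reg}(F)\le2\sqrt{\Theta/\kappa}$ for every $F\in\mathcal F$. In particular, if $\delta_{\rm col}<1$, the choices $\kappa=(1-\delta_{\rm col})/2$ and $\Theta=\operatorname{tr}M$ give*
$$\operatorname{Reg}(F)\le\sqrt{\frac{8\operatorname{tr}M}{1-\delta_{\rm col}}}.$$
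*In the setting of Theorem 4.4, each prediction takes $O\big(\epsilon^{-1}(k+T)+k\log k\big)$ operations, and the memory beyond the graph is $O(kn)$.*

**Remark 5.2.** Keeping half of each column is enough. On a two-dimensional torus, for example, the PageRank walk has mean squared displacement at most $1/\alpha$. Three quarters of each column therefore lie on $O(1/\alpha)$ nodes. A tolerance of order $\alpha$ then gives regret $O(\sqrt{\operatorname{tr}M})$, whereas the perturbation bound asks for order $\sqrt\alpha/n$.

## 6 Conclusion

The matrix of $\ell_1$-regularized PageRank vectors has a positive semidefinite symmetric part on every graph, and its spectral error is controlled by the mass it discards. The same holds for every finite iterate of ExcessPush. FIFOPush can fail even when each column is nearly exact.

Two limitations remain. Theorem 5.1 needs bounds on the retained mass and the trace to set its step size, and it is weak when columns keep little mass. Also, Theorem 4.1 requires a common schedule or the exact minimizer of (3). We do not know whether the faster adaptive solvers of Section 2 can be made to preserve definiteness exactly at their stopping points.

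## References

- Andersen, R., Chung, F., and Lang, K. Local graph partitioning using PageRank vectors. FOCS, 2006.
- Askey, R. Radial characteristic functions. Technical report, University of Wisconsin, 1973.
- Bahmani, B., Chowdhury, A., and Goel, A. Fast incremental and personalized PageRank. arXiv:1006.2880, 2010.
- Cutkosky, A. and Orabona, F. Black-box reductions for parameter-free online learning in Banach spaces. COLT, 2018.
- Dellacherie, C., Martínez, S., and San Martín, J. Hadamard functions of inverse M-matrices. SIAM J. Matrix Anal. Appl., 2009.
- Fountoulakis, K., Roosta-Khorasani, F., Shun, J., Cheng, X., and Mahoney, M. Variational perspective on local graph clustering. Math. Program., 2019.
- Gleich, D. and Mahoney, M. Anti-differentiating approximation algorithms. ICML, 2014.
- Guillot, D. and Rajaratnam, B. Functions preserving positive definiteness for sparse matrices. Trans. AMS, 2015.
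- Herbster, M., Pontil, M., and Wainer, L. Online learning over graphs. ICML, 2005.
- Huang, Y., Luo, E., Babanezhad, R., and Sun, Y. Fast online node labeling with graph subsampling. arXiv:2503.16755, 2025.
- Kolotilina, L. and Yeremin, A. Factorized sparse approximate inverse preconditionings I. SIAM J. Matrix Anal. Appl., 1993.
- Levine, L. and Peres, Y. Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile. Potential Anal., 2009.
- Li, R.-H., Xu, Q., Yang, Y., and Zhou, J. Nearly optimal personalized PageRank computation. arXiv:2610.06959, 2026.
- Nassar, H., Kloster, K., and Gleich, D. Localization in seeded PageRank. arXiv:1509.00016, 2015.
- Rakhlin, A. and Sridharan, K. Efficient online multiclass prediction on graphs via surrogate losses. AISTATS, 2017.
- Wei, Z. and Yang, M. A simple active-set method for PageRank-based local graph clustering. arXiv:2608.16339, 2026.
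- Wendland, H. Piecewise polynomial, positive definite and compactly supported radial functions of minimal degree. Adv. Comput. Math., 1995.
- Wu, H., Gan, J., Wei, Z., and Zhang, R. Unifying the global and local approaches: an efficient power iteration with forward push. SIGMOD, 2021.
- Zhou, B. Accelerated local algorithms for personalized and regularized PageRank. arXiv:2609.14918, 2026.
- Zhou, B., Sun, Y., and Babanezhad, R. Fast online node labeling for very large graphs. ICML, 2023.
- Zhou, B., Sun, Y., Babanezhad, R., Guo, X., Yang, D., and Xiao, Y. Iterative methods via locally evolving set process. NeurIPS, 2024.

# Appendix

Appendix A treats ExcessPush, Appendix B treats FIFOPush, and Appendix C proves the regret bound.

## A Proofs for ExcessPush

### A.1 Row and column residuals: the proof of Theorem 4.1

We allow any schedule $\omega_{t,v}\in[0,1]$ that does not depend on the source. For a source vector $b$, round $t$ maps $u$ to $u'$, where
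$$\begin{aligned}u'_v&=u_v+\omega_{t,v}\frac{\big((b-Au)_v-\epsilon d_v\big)_+}{a_v}\\&=(1-\omega_{t,v})u_v+\omega_{t,v}\max\Big\{u_v,\ \frac{b_v+(Bu)_v-\epsilon d_v}{a_v}\Big\}.\end{aligned} \tag{6}$$
Algorithm 1 has $\omega\equiv1$. Let $\Phi(b)$ be the result of $T<\infty$ rounds started from $u=0$, so that $u^s=\Phi(e_s)$. Of the thresholds $\epsilon d_v$, we use only that they are nonnegative.

**Lemma A.1.** *Entrywise, $U\ge0$, $AU\le I$ and $UA\le I$.*

*Proof.* The iterates increase, so $U\ge0$. A node pushes at most its own residual, and pushes elsewhere only increase that residual. Residuals thus stay nonnegative, which is the inequality $AU\le I$.

The third inequality follows from two properties of $\Phi$.

*Convexity.* The second line of (6) is jointly convex in $(u,b)$ and nondecreasing in $u$. By induction on the rounds, each coordinate of $\Phi$ is convex in $b$. Also $\Phi(0)=0$.

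*A head start cannot hurt.* For every $z\ge0$,
$$\Phi(b)\le z+\Phi(b-Az). \tag{7}$$
Indeed, the increment in the first line of (6) depends only on the residual. The right side of (7) is therefore the result of $T$ rounds with source $b$, started from $u=z$. The rounds are monotone in $u$ and $z\ge0$, so (7) follows.

Take $b=e_s$ and $z=e_s/a_s$. Then $b-Az=\sum_w(B_{ws}/a_s)e_w$. The coefficients are nonnegative, and they sum to at most one because $\mu_s\ge0$. Put the remaining weight on the zero vector. Convexity and (7) give
$$u^s\le\frac{e_s}{a_s}+\sum_w\frac{B_{ws}}{a_s}\,u^w .$$
Multiplying by $a_s$ gives $UAe_s\le e_s$. ∎

**Lemma A.2.** *If $U\ge0$, $AU\le I$ and $UA\le I$, then $\operatorname{err}^2\le\delta_{\rm col}\delta_{\rm row}\le1$.*

*Proof.* Put $E=G-U$. The matrices
$$R=AE=I-AU,\qquad R'=AE^\top=(I-UA)^\top$$
are nonnegative. Their column sums are $\mathbf 1^\top R=\mu^\top E$ and $\mathbf 1^\top R'=(E\mu)^\top$. Their induced $\ell_1$ norms are therefore $\delta_{\rm col}$ and $\delta_{\rm row}$. Both are at most one, since $E\le G$ and $G\mu=\mathbf 1$.

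Let $Z=A^{1/2}EA^{1/2}$. Then
$$A^{1/2}(Z^\top Z)A^{-1/2}=AE^\top AE=R'R .$$
So $\operatorname{err}^2=\|Z\|_2^2$ is the spectral radius of $R'R$. This is at most $\|R'\|_1\|R\|_1=\delta_{\rm row}\delta_{\rm col}$. ∎

*Proof of Theorem 4.1.* For finite $T$, the two lemmas give the upper bound. Since $G-U=GR\ge0$, the increasing iterates are bounded and converge. The inequalities of Lemma A.1 pass to the limit, which covers $T=\infty$. For the lower bound, test with $\mu$, which is nonzero because $A$ is invertible:
$$\operatorname{err}\ge\frac{\mu^\top(G-U)\mu}{\mu^\top G\mu}=\frac{\mathbf 1^\top R\mu}{\mathbf 1^\top\mu}=\bar\delta .$$
The semidefinite bounds follow from (2). ∎

We also verify that the limit solves (3). Once $v$ has pushed, its residual never falls below $\epsilon d_v$. The increments tend to zero, so the limit satisfies $0\le r_v\le\epsilon d_v$ everywhere, with $r_v=\epsilon d_v$ wherever $u_v>0$. These are the optimality conditions of (3).

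### A.2 Locality: the proofs of Corollary 4.3 and Theorem 4.4

At all times $r_v\ge\epsilon d_v$ on $\mathcal S=\operatorname{supp}u$. Hence
$$\epsilon\operatorname{vol}(\mathcal S)\le\mathbf 1^\top r=1-\mu^\top u\le1. \tag{8}$$

*Proof of Corollary 4.3.* Inequality (8) holds after each finite round. A nonempty support is connected and contains the source, so it stays within distance $1/\epsilon$ of the source.

Given finitely many sources, choose a finite set $\Omega$ containing all these balls. Their runs agree with the runs for the principal submatrix $\mathcal L_{\Omega\Omega}$ with the same thresholds. This submatrix satisfies (1), and it is positive definite because $\mathcal G$ is infinite and connected. Apply Theorem 4.1 and restrict to the chosen sources. ∎

*Proof of Theorem 4.4.* The volume bound is (8). A round touches only nodes of $\mathcal S$ and their neighbors, which gives the cost.

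Let $g=Ge_s$, and let $\xi_t=g-u\ge0$ be the error after $t$ rounds. We have $g=D^{-1}(e_s+\bar\alpha Wg)$, so (6) yields
$$\xi_{t+1}\le\bar\alpha D^{-1}W\xi_t+\epsilon\mathbf 1 .$$
Also $\|\xi_0\|_\infty\le1/\alpha$, because $\alpha d^\top g=1$. Hence $\|\xi_T\|_\infty\le(\bar\alpha^T+\epsilon)/\alpha\le2\epsilon/\alpha$, and
$$0\le(G-U)_{vs}\le\min\{G_{vs},\,2\epsilon/\alpha\}.$$
The right side is symmetric in $v$ and $s$. Summing against $\mu=\alpha d$ bounds both $\delta_{\rm col}$ and $\delta_{\rm row}$ by $\Lambda(\epsilon)$. Theorem 4.1 completes the proof. ∎

### A.3 The power law: the proof of Theorem 4.5

The quadratic $\bar\alpha((\Delta-1)x^2+1)-\Delta x$ is positive at $0$ and negative at $1/(\Delta-1)$. Thus $0<\zeta<1/(\Delta-1)$ and $\theta\in(0,1)$. Let $g=Ge_s$, and restrict to the component of $s$, where $g>0$.

**Step 1: neighboring values.** Let $\rho\le1$ be the minimum of $g_v/g_w$ over ordered pairs of neighbors, attained at $(v,w)$. Since $(Ag)_v\ge0$,
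$$d_vg_v\ge\bar\alpha\big(g_v/\rho+(d_v-1)\rho g_v\big).$$
Using $d_v\le\Delta$, we get $1\ge\bar\alpha\big(\rho+(\rho^{-1}-\rho)/\Delta\big)$. The quadratic above is therefore nonpositive at $\rho$, so $\rho\ge\zeta$. Thus $|\ln(g_v/g_w)|\le\ell:=\ln(1/\zeta)$ on every edge.

**Step 2: a moment identity.** As in Moser's method, test the equation $Ag=e_s$ against the entrywise power $g^{p-1}$:
$$\sum_{\{v,w\}\in\mathcal E}\Big[g_v^p+g_w^p-\bar\alpha\big(g_vg_w^{p-1}+g_wg_v^{p-1}\big)\Big]=g_s^{p-1}. \tag{9}$$
With $x=|\ln(g_v/g_w)|$, we have
$$\frac{g_vg_w^{p-1}+g_wg_v^{p-1}}{g_v^p+g_w^p}=\frac{\cosh((1-p/2)x)}{\cosh(px/2)} .$$
For $0<p\le1$ this is nondecreasing in $x$. It is thus at most its value at $x=\ell$, namely
$$H(p)=\cosh\ell-\sinh\ell\,\tanh(p\ell/2).$$
The function $H$ is convex on $[0,1]$, and $H(1)=1$. Since $\zeta^{-\theta}=\Delta-1$, equation (4) gives
$$H(\theta)=\frac{\zeta^{-1}+(\Delta-1)\zeta}{\Delta}=\frac1{\bar\alpha}.$$
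Hence $1-\bar\alpha H(p)\ge\alpha(p-\theta)/(1-\theta)$ on $[\theta,1]$. By (9),
$$\alpha\,\frac{p-\theta}{1-\theta}\sum_vd_vg_v^p\le g_s^{p-1}.$$
Substituting $X_{vs}/d_v=\alpha g_v$ and $g_s\ge1/d_s\ge1/\Delta$ proves (5). The bound on the $j$-th largest entry follows because $1\le d_v\le\Delta$.

**Step 3: the upper bound on the error.** Since $\min\{x,y\}\le x^py^{1-p}$, inequality (5) gives
$$\Lambda(\epsilon)\le\frac{1-\theta}{p-\theta}\Big(\frac{2\epsilon\Delta}{\alpha}\Big)^{1-p}.$$
For small $\epsilon$, take $p=\theta+1/\ln(1/\epsilon)$ and apply Theorem 4.4.

**Step 4: the lower bound.** A node with $g_v<\epsilon$ never pushes. Indeed, while $u_v=0$,
$$r_v=(e_s+Bu)_v\le(e_s+Bg)_v=d_vg_v<\epsilon d_v .$$

On the infinite $\Delta$-regular tree, the unique bounded solution of $Ag=e_s$ equals $g_0\zeta^j$ at distance $j$, where $g_0=1/(\Delta(1-\bar\alpha\zeta))$. For $\epsilon<g_0$, choose $j\ge1$ with $\zeta\epsilon\le g_0\zeta^j<\epsilon$.

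On any $\Delta$-regular graph, $g=\Delta^{-1}\sum_{t\ge0}\bar\alpha^t(W/\Delta)^te_s$. The values at distance $j$ therefore converge uniformly to $g_0\zeta^j$ as the girth grows. For large girth they lie in $[\zeta\epsilon/2,\epsilon)$, and there are at least $(\Delta-1)^j=\zeta^{-j\theta}\ge(g_0/\epsilon)^\theta$ such nodes. Every column loses all of their mass, so
$$\operatorname{err}\ge\bar\delta\ge\tfrac12\alpha\Delta\zeta g_0^\theta\,\epsilon^{1-\theta}. \qquad∎$$

## B The threshold for FIFOPush: the proof of Theorem 4.6

**Part 1.** The entries of $D^{-1/2}RD^{1/2}$ lie in $[0,\epsilon\sqrt{d_vd_s}]$, so its norm is at most $\epsilon\operatorname{vol}(\mathcal V)$. Since $\alpha D\preceq A\preceq2D$,
$$\operatorname{err}=\|A^{-1/2}RA^{1/2}\|_2\le\sqrt{2/\alpha}\;\|D^{-1/2}RD^{1/2}\|_2 .$$

**Part 2.** Let $z$ be the hub, $L$ the set of leaves, and $Q$ the other $q$ clique nodes. The degrees are $q^2+q$, $1$ and $q$, respectively. Thus $3q^2\le\operatorname{vol}(\mathcal V)\le4q^2$. The hypotheses give $q\ge400$ and $\bar\alpha(q-1)\ge0.98q$. Write $r(Q)=\sum_{v\in Q}r_v$, and likewise $r(L)$.

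**Step 1: the run with $Q$ frozen.** Suppose that nodes of $Q$ are never pushed. Call $h=r_z/d_z$ the height of a hub push. Such a push gives $\bar\alpha h$ to every neighbor. All leaves are examined before the hub is examined again. If they push, the hub's next height is $\tau h$, where
$$\tau=\bar\alpha^2\frac q{q+1}<\bar\alpha,\qquad \alpha\le1-\tau\le2\alpha+\frac1q\le\frac{9\alpha}4 .$$
The next hub push occurs exactly when $\tau h\ge\epsilon$, since this condition also makes the leaves active. If the first height is $h$, each node of $Q$ therefore ends with residual
$$Y(h,\epsilon)=\bar\alpha\sum_{j\ge0:\ \tau^jh\ge\epsilon}\tau^jh .$$
The first height is $h_0=1/d_z$ for source $z$. For a leaf source and $\epsilon\le1$, it is $\bar\alpha h_0$.

**Step 2: the tolerance.** As a function of $\epsilon$, $Y(h_0,\epsilon)$ is bounded, nonincreasing and left-continuous, with a positive limit at zero. Its jump at any point $\epsilon$ is at most $\epsilon$. Choose the largest $\epsilon$ with $Y(h_0,\epsilon)\ge q\epsilon$. Then
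$$q\epsilon\le Y(h_0,\epsilon)\le(q+1)\epsilon. \tag{10}$$
Summing the geometric series gives
$$\frac{\bar\alpha(h_0-\epsilon)}{1-\tau}\le Y(h_0,\epsilon)\le\frac{h_0}{1-\tau}.$$
The upper estimate yields $\epsilon\le1/(\alpha q^3)\le1/(4q^2)$. Then $h_0-\epsilon\ge0.74/q^2$, and the lower estimate yields $\epsilon\ge1/(4\alpha q^3)$. This proves the stated range for $\epsilon\operatorname{vol}(\mathcal V)$. Put $\sigma=\epsilon q^2$.

**Step 3: a leaf source.** Replacing $h_0$ by $\bar\alpha h_0$ scales every term of $Y$ by $\bar\alpha$. It also removes the terms with $\epsilon\le\tau^jh_0<\epsilon/\bar\alpha$. There is at most one such term, because $\tau<\bar\alpha$. By (10),
$$\bar\alpha(q-1)\epsilon\le Y(\bar\alpha h_0,\epsilon)\le\bar\alpha(q+1)\epsilon<q\epsilon .$$
No node of $Q$ becomes active, so the actual run is the frozen run. Hence
$$r^s(Q)\ge0.98\,\sigma\qquad\text{for all }s\in L. \tag{11}$$

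**Step 4: the hub as source.** Some node of $Q$ is pushed. Otherwise the run would be the frozen run, and by (10) it would end with active nodes. Just before the first such push, all nodes of $Q$ have the same residual. They are thus all active, and each is eventually pushed.

List them as $w_1,\dots,w_q$ in the order of their last pushes. Everything that $w_{i+1}$ receives after its last push also reaches $w_i$. In addition, $w_i$ receives at least $\bar\alpha\epsilon$ from that push itself. So $r^z_{w_i}\ge r^z_{w_{i+1}}+\bar\alpha\epsilon$. Since $r^z_{w_1}<q\epsilon$,
$$r^z(Q)\le\epsilon q^2-\bar\alpha\epsilon\frac{q(q-1)}2\le0.51\,\sigma. \tag{12}$$
The stopping rule also gives $r^z(L)\le\sigma$.

**Step 5: the test vector.** Let $g=\mathbf 1_Q+\sqrt\alpha\,\mathbf 1_L$ and $x=C^{-1}Ag$. The entries of $Ag$ are $\sqrt\alpha$ on $L$, $\alpha q+\bar\alpha$ on $Q$, and $-\bar\alpha(q+\sqrt\alpha q^2)$ at $z$. Hence
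$$x^\top Mx=g^\top Ag\le2\alpha q^2+q\le\tfrac94\alpha q^2 .$$
Since $G-U=GR$, we also have
$$x^\top(M-K_\epsilon)x=g^\top RAg=\sum_s(Ag)_s\,g^\top r^s .$$
The terms with $s\in Q$ are nonnegative. Use (11) and (12), together with $\sqrt\alpha\le0.1$ and $q\le0.025\sqrt\alpha q^2$. The sum is at least
$$\sqrt\alpha q^2\sigma\,\big(0.98-1.025\cdot0.61\big)\ge\tfrac13\sqrt\alpha q^2\sigma .$$
The ratio of the two quadratic forms is therefore at least $4\sigma/(27\sqrt\alpha)\ge\epsilon\operatorname{vol}(\mathcal V)/(30\sqrt\alpha)$. This proves part 2.

Finally, for $\alpha\le10^{-5}$ take $q=\lceil\alpha^{-3/2}/50\rceil$. Then $q\ge4/\alpha$ and $36\sqrt\alpha\le\epsilon\operatorname{vol}(\mathcal V)\le200\sqrt\alpha$, so $x^\top K_\epsilon x<0$. ∎

## C Regret analysis: the proof of Theorem 5.1

Fix $F\in\mathcal F$ and put $f_t=F_{:,v_t}$. Then $\operatorname{Reg}(F)=\sum_ty_t^\top(f_t-\pi_t)$. We have
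$$\nabla_t^\top(\psi_t-f_t)=y_t^\top(f_t-\pi_t)+\big[\|\psi_t-\pi_t\|_2-y_t^\top(\psi_t-\pi_t)\big]+\nu_t^\top(\pi_t-f_t).$$
The bracket is nonnegative because $\|y_t\|_2=1$. The last term is nonnegative because $\pi_t$ is the projection of $\psi_t$ onto a convex set containing $f_t$. Hence
$$\operatorname{Reg}(F)\le\sum_t\nabla_t^\top(\psi_t-f_t).$$

The updates of $N$ and $P$ give $\psi_t=-\eta\sum_{i<t}(K_\epsilon)_{v_iv_t}\nabla_i$. For the final $N$, let $J=\operatorname{tr}(NK_\epsilon N^\top)$. Since $\|\nabla_t\|_2\le2$,
$$\sum_t\nabla_t^\top\psi_t=-\frac\eta2J+\frac\eta2\sum_t(K_\epsilon)_{v_tv_t}\|\nabla_t\|_2^2\le-\frac\eta2J+2\eta\Theta .$$
By (2), $K_\epsilon\succeq\kappa M$. Cauchy–Schwarz and $\operatorname{tr}(FM^{-1}F^\top)\le1$ then give
$$-\sum_t\nabla_t^\top f_t\le\sqrt{\operatorname{tr}(NMN^\top)}\le\sqrt{J/\kappa}\le\frac\eta2J+\frac1{2\eta\kappa}.$$
Adding the two bounds yields
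$$\operatorname{Reg}(F)\le2\eta\Theta+\frac1{2\eta\kappa}=2\sqrt{\Theta/\kappa}.$$

For the particular choices, $U\le G$ gives $\operatorname{tr}M_\epsilon\le\operatorname{tr}M$. Theorem 4.1 gives $1-\operatorname{err}\ge1-\sqrt{\delta_{\rm col}}\ge(1-\delta_{\rm col})/2$.

In the setting of Theorem 4.4, a column costs $O(T/\epsilon)$ operations and has at most $1/\epsilon$ nonzero entries. Forming $\psi_t$ and updating $P$ cost $O(k/\epsilon)$, and the simplex projection costs $O(k\log k)$. Only $N$, $P$ and the current push state are stored. ∎
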